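# A Short Deterministic Proof of the Single-Path Throughput Guarantee for Multi-Channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Al-Ayyoub and Gupta gave a randomized approximation algorithm for joint single-path routing, channel assignment, and scheduling in networks with pairwise interference, equal link capacities, and dynamic channel assignment. For constant interference degree, its ratio is $O(DI_{\max}\log n)$. Here $n$ is the number of nodes, $I_{\max}$ is the largest number of interfaces at a node, and $D$ bounds the number of links of a path that conflict with any one link. We prove this guarantee deterministically, including the fairness constraints, from two short lemmas about one linear load function. The proof needs no path decomposition, tail bound, or per-channel flow variables. Our ratio is at most their explicit one, once a subscript in the latter is corrected. The same lemmas give their length-class guarantee for physical interference in the plane, with uniform power and zero noise.

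**Index Terms**—Wireless networks, single-path routing, link scheduling, approximation algorithms.

## 1 Introduction

How much traffic can a wireless network carry if every source must reach its destination along one path? To answer this, one has to choose routes, channels, and transmission times together. This is the single-path version of the joint routing, channel assignment, and scheduling (JRCAS) problem. Its approximability is the principal result of Al-Ayyoub and Gupta [1, Theorem 9].

Their proof solves a linear program (LP) with a flow variable for every pair, link, and channel. It decomposes the flows into paths and samples one path per pair. It then extends a Chernoff bound to the resulting dependent indicators, applies it to two families of constraints, and takes a union bound. Finally, it scales the flows and packs them into a frame of time slots.

In this article, we attach a single *load* to each link and prove two facts about it.

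- **Scheduling (Section 3).** Repeatedly running a maximal set of unfinished links serves any demand in time at most its largest load. This alone gives the $(c+2)$-approximation for multi-path routing under pairwise interference of degree $c$.
- **Routing (Section 4).** Replacing each flow in turn by a suitable shortest path keeps all loads small. The reason is that a certain potential is affine in each flow.

For pairwise interference, equal capacities, and dynamic channel assignment, the two facts give a deterministic $O(c+DI_{\max}\log n)$-approximation (Theorem 2). Section 4.2 treats noise-free physical interference through length classes. It also explains why we do not reprove the weight-based variant in [1].

## 2 Models, Problem Description, and Related Work

**Network Model.** The network is a directed graph $(V,E)$ with $n$ nodes and $m$ links. There are $K$ channels. Node $u$ has $I(u)\ge1$ interfaces, and $I_{\min}$ and $I_{\max}$ are the extreme values of $I$. Let $N(u)$ be the set of links entering or leaving $u$. Unless stated otherwise, all links have the same capacity, which we take as the unit of rate. For $x\in\mathbb R^E$ and $A\subseteq E$, we write $x(A)=\sum_{e\in A}x(e)$. A path is identified with its indicator vector.

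**Interference Model.** Pairwise interference is a symmetric conflict relation on links. The set $C(e)$ consists of $e$ and the links that conflict with it. The *interference degree* $c$ is the largest number of mutually non-conflicting links in any one $C(e)$. We let $D$ be the largest number of links of any one $C(e)$ on a simple source-destination path.

**Time Slots.** A *slot* $S$ is a set of (link, channel) pairs such that links on the same channel do not conflict, and at most $I(u)$ of the pairs have their link in $N(u)$. We also regard $S$ as a vector, where $S(e)$ is the number of channels on which $e$ is active. A *schedule* is a finite sequence of slots, repeated periodically and specified as a list of slots with multiplicities. It *supports* a vector $x$ if the average of its slots is at least $x$. Channel assignment is dynamic, so it may change between slots.

**JRCAS Problem.** We are given pairs $(s_i,d_i)$ with $s_i\ne d_i$, and a fairness parameter $\psi\in[0,1]$. We seek nonnegative $s_i$–$d_i$ flows $f_i$ of rates $F_i$, and a schedule supporting $\sum_i f_i$. The goal is to maximize $\sum_iF_i$ subject to $F_i\ge\psi F_j$ for all $i,j$. In the *single-path* problem, each $f_i$ must use one path. Running times are polynomial in the input size and $K$.

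**Related Work.** The method of solving an LP of local constraints and scheduling a scaled solution is due to Kumar et al. [2]. Our LP is that of [1], summed over channels, and our load is the channel average of the left side of their sufficiency condition. Wan et al. [3] also schedule multi-channel networks at the level of links. Maximal schedules were analyzed by Chaporkar et al. [4] and, with several channels, by Lin and Rasool [5]. Examining the last job to finish is Graham's argument [6].

The rounding in [1] is that of Raghavan and Thompson [7]. Our potential is Raghavan's pessimistic estimator [8], in the sum-of-products form used by Young [9]. The two elementary inequalities that bound it are the ones behind Chernoff's bound. Shortest paths under multiplicative costs appear in [9] and in the online routing of Aspnes et al. [10].

We claim none of these devices as new. Our contribution is the shorter proof obtained by evaluating the potential directly on link flows, with the same load that controls the schedule. Derandomizing [1] by conditional probabilities would keep every step of its proof and add one more. Here, the decomposition, the random experiment, and its analysis are all replaced by one exchange step.

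## 3 JRCAS Problem with Pairwise Interference

**LP Formulation.** We maximize $\sum_iF_i$ over flows $f_i$ that obey the fairness constraints and whose sum $f$ satisfies

$$
f(C(e))\le cK\quad(e\in E),\qquad f(N(u))\le I(u)\quad(u\in V). \tag{1}
$$

Every slot satisfies (1), and hence so does every supported flow. Thus the LP value bounds the optimal throughput, with or without the single-path requirement. The feasible rates are exactly those of the LP in [1]: sum its variables over channels in one direction, and split flows evenly over channels in the other.

Fix an optimal solution and discard the pairs of rate zero. If none remain, there is nothing to do. Put $F_{\max}=\max_iF_i$. The constraints at the sources give $F_{\max}\le I_{\max}$.

**Definition 1 (Load).** The load of a vector $x$ at a link $e=(u,v)$ is

$$
L_e(x)=\frac{x(C(e))}{K}+\frac{x(N(u))}{I(u)}+\frac{x(N(v))}{I(v)}.
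$$

This is a linear function of $x$ with nonnegative coefficients. By (1), the LP flow satisfies $L_e(f)\le c+2$.

**Near-Optimal Link Schedule.** Given a nonzero rational demand $x\ge0$, repeat the following phase until no demand remains. Greedily build an inclusion-maximal slot from the links that have positive remaining demand. Run it until one of those demands reaches zero, where running $S$ for time $\tau$ subtracts $\tau S$ from the demand.

Each phase finishes a link, so there are at most $m$ phases. We obtain slots $S_j$ and rational durations $\tau_j$ with $\sum_j\tau_jS_j=x$. Let $T=\sum_j\tau_j$. Repeating each $S_j$ in proportion to $\tau_j$ gives a schedule supporting $x/T$.

**Lemma 1.** *The total duration satisfies $T\le\max_eL_e(x)$.*

*Proof.* Let $e=(u,v)$ be a link that finishes in the last phase. It was eligible in every phase, so by maximality it cannot be added to any $S_j$ on any channel. Therefore, in $S_j$, either all interfaces of $u$ are busy, or all interfaces of $v$ are busy, or each of the $K$ channels carries a link of $C(e)$. In each case $L_e(S_j)\ge1$. Hence

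$$
T\le\sum_j\tau_jL_e(S_j)=L_e(x).\qquad\blacksquare
$$

Taking $x=f$ divides all LP rates by the same $T\le c+2$, which preserves fairness. For unequal capacities $\kappa(e)$, use the vector $(f(e)/\kappa(e))_e$ both in (1) and as the demand. This proves the following, which is [1, Theorem 2].

**Theorem 1.** *With pairwise interference, dynamic channel assignment, and arbitrary link capacities, the above algorithm is a $(c+2)$-approximation for the multi-path JRCAS problem.*

## 4 JRCAS Problem with Single-Path Routing

### 4.1 Single-Path Routing with Pairwise Interference

A simple path has at most $D$ links in $C(e)$ and at most two at any node. So, for every link $e$ and every simple $s_i$–$d_i$ path $P$,

$$
L_e(F_iP)\le a,\qquad\text{where}\quad a=F_{\max}\Big(\frac DK+\frac4{I_{\min}}\Big). \tag{2}
$$

Define the potential

$$
\Phi=\sum_{e\in E}\ \prod_i\Big(1+\frac3a\,L_e(f_i)\Big).
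$$

Each flow occurs in only one factor of each product. Hence, when the other flows are held fixed,

$$
\Phi=\text{constant}+\sum_{e'\in E}w(e')f_i(e') \tag{3}
$$

for some link costs $w\ge0$, which are read off from the definition.

**Deterministic Approximation Algorithm.**

1. Solve the LP.
2. For each $i$ in turn, compute the costs (3) from the current flows. Replace $f_i$ by $F_iP_i$, where $P_i$ is a shortest simple $s_i$–$d_i$ path under these costs.
3. Schedule $x=\sum_iF_iP_i$ as in Section 3, and give pair $i$ the rate $F_i/T$.

**Lemma 2.** *After Step 2, every link $e$ satisfies*

$$
L_e(x)\le R:=\frac{3(c+2)+a\ln m}{\ln4}.
$$

*Proof.* Since $1+y\le\exp(y)$, initially $\Phi\le m\exp(3(c+2)/a)$.

With nonnegative costs, no flow is cheaper than a shortest path carrying the same rate.¹ By (3), no replacement increases $\Phi$.

At the end, each $y_i=L_e(F_iP_i)/a$ lies in $[0,1]$ by (2). Convexity gives $4^y\le1+3y$ on this interval. Therefore

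$$
4^{L_e(x)/a}=\prod_i4^{y_i}\le\prod_i(1+3y_i)\le\Phi\le m\exp\big(3(c+2)/a\big).
$$

Taking logarithms finishes the proof. $\blacksquare$

¹ Put $\pi(v)=\min\{\operatorname{dist}_w(s_i,v),\operatorname{dist}_w(s_i,d_i)\}$. Multiply the inequality $w(u,v)\ge\pi(v)-\pi(u)$ by $f_i(u,v)$ and sum over links. By flow conservation, the right side becomes $F_i\operatorname{dist}_w(s_i,d_i)$.

**Theorem 2.** *With pairwise interference, equal link capacities, and dynamic channel assignment, the above deterministic polynomial-time algorithm approximates the single-path JRCAS problem within*

$$
R\le2.17\,(c+2)+\tfrac12\,a\log_2m=O(c+DI_{\max}\log n).
$$

*The ratio holds even against the multi-path optimum.*

*Proof.* Lemmas 1 and 2 give $T\le R$. Every pair receives the same fraction $1/T$ of its LP rate, so fairness holds and the throughput is at least $1/R$ of the LP value. Also, $a\le5DI_{\max}$ and $m\le n^2$.

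The algorithm uses one LP, one shortest-path computation per pair, and at most $m$ phases. All numbers have polynomial length: the costs are sums of products of polynomially many short rationals, and each phase multiplies a common denominator by at most $K$. If $D$ is not known, try $D=1,\dots,n-1$ and keep the smallest $T$. $\blacksquare$

**Comparing the Approximation Bounds.** Theorem 9 of [1] gives the ratio $(c+2)\beta_{\max}$ with probability $1-\epsilon$. Writing $\ell=\log_2((Km+n)/\epsilon)$, its parameters are

$$
\beta_{\max}=\max\{1+\beta_1,\ 1+\beta_2,\ 2\mathrm e-1\},\qquad
\beta_1=\frac{DF_{\max}\ell}{c},\qquad
\beta_2=\frac{2F_{\max}\ell}{I_{\min}}.
$$

We have $a\log_2m\le c\beta_1+2\beta_2\le(c+2)\beta_{\max}$, and $2.17<\beta_{\max}/2$. Hence, for every $\epsilon\in(0,1]$,

$$
R\le(c+2)\beta_{\max}. \tag{4}
$$

Two points of interpretation should be noted.

*First*, [1] prints $I_{\max}$ in the denominator of $\beta_2$. The exponent in its Lemma 2 is proportional to $I(u)$, so its union bound over nodes requires $I_{\min}$, as written above. The two versions agree when all nodes have equally many interfaces, and the asymptotic ratio is the same in all cases. Against the uncorrected expression, the inequality $a\le5DF_{\max}$ gives (4) with an extra factor of 3.

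*Second*, one may wish to measure $D$ only over the paths of a given decomposition of the LP flows. In that case, let Step 2 take the cheapest of those paths for pair $i$. At rate $F_i$, it costs no more than $f_i$, and the proof is unchanged.

### 4.2 Single-Path Routing with Physical Interference

Now let the nodes lie in the plane, with uniform transmission power and zero noise. Received power decays as distance to the power $-\gamma$, where $\gamma>2$. A set of links may share a channel if, at each receiver, the signal is at least $\beta\ge1$ times the total interference from the other links. We allow exact arithmetic on the geometric data.

**Length-Class Based Approach.** We use the grid of Goussevskaia et al. [11], as does [1]. Set

$$
\mu=4\Big(\frac{8\beta(\gamma-1)}{\gamma-2}\Big)^{1/\gamma},\qquad q=\frac{(2\sqrt2\,\mu+2)^\gamma}{\beta}.
$$

Class $j$ consists of the links with length in $[2^j,2^{j+1})$. Let $g$ be the number of nonempty classes. For class $j$, tile the plane with cells of side $\mu2^j$, and give the cells four colors according to the parities of their coordinates. Each link belongs to the cell containing its receiver. Class and color divide the links into at most $4g$ *groups*.

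Let $C(e)$ be the set of links with the same class and cell as $e$, and define $D$ accordingly. We need two facts from [11], whose proofs we recall.

(a) *At most $q$ links of $C(e)$ can share a channel.* Suppose $k$ of them do, and fix one. Its length is at least $2^j$, and the other senders are within $(\sqrt2\mu+2)2^j$ of its receiver. Thus $(k-1)\beta\le(\sqrt2\mu+2)^\gamma$. Adding $\beta\le(\sqrt2\mu)^\gamma$ gives $k\le q$.

(b) *Links of one group, at most one per cell, can share a channel.* Around a given cell, the $r$th ring of cells of the same color has $8r$ members. The senders of their links are at distance at least $((2r-1)\mu-2)2^j\ge r\mu2^{j-1}$ from the given cell. So the ratio of interference to signal is at most

$$
\sum_{r\ge1}8r\Big(\frac4{r\mu}\Big)^\gamma\le8\Big(\frac4\mu\Big)^\gamma\frac{\gamma-1}{\gamma-2}=\frac1\beta.
$$

Run the algorithm of Section 4.1 with $q$ in place of $c$. In Step 3, schedule the groups one after another, treating links of the same cell as conflicting.

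**Theorem 3.** *In the above noise-free model, with equal capacities and dynamic channel assignment, this algorithm approximates the single-path JRCAS problem within*

$$
4g\,\frac{3(q+2)+a\ln m}{\ln4}.
$$

*Proof.* By (a), the LP is a relaxation. By (b), every slot produced is valid. Lemma 2 holds with $q$ in place of $c$, and restricting $x$ to a group cannot increase a load. By Lemma 1, each of the at most $4g$ groups therefore takes time at most $(3(q+2)+a\ln m)/\ln4$. $\blacksquare$

By the computation leading to (4), this ratio is at most $4g(q+2)\beta_{\max}$. That is the bound of [1, Theorem 10], with the same correction to $\beta_2$.

**Weight-Based Approach.** Theorems 5 and 11 of [1] use a different LP, built from interference weights whose sum at any link is at most $\mathcal C$. We do not reprove them. With positive noise, their algorithms cannot work as stated.

To see this, take one channel and $M$ pairs. Join each pair by a single link whose signal is exactly $\beta$ times the noise, and place the links so far apart that $\mathcal C=1$ is a valid bound. Utilization $1/2$ on every link is feasible for that LP (see [1, Equation 30]). The algorithms therefore promise throughput $\Omega(M/\log M)$ for fixed $\epsilon$. But no link tolerates any interference, so no schedule has throughput above 1. We make no claim about those two theorems when the noise is zero.

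## 5 Conclusions

For equal capacities and dynamic channel assignment, the single-path guarantee of [1] under pairwise interference follows from two observations about one load function. A link that cannot join a slot has load at least one in that slot, and a potential that is affine in each flow is minimized on a shortest path. Together they give a deterministic polynomial-time algorithm, which also handles noise-free physical interference through length classes. It would be interesting to find an equally short argument that works directly with cumulative interference weights.
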